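# Comparing and Minimizing the Automata Behind Implicit Controlled Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Anevlavis, Ozay and Tabuada use a Mealy machine, chosen by the designer, to obtain implicit controlled invariant sets for nilpotent linear systems with polytopic constraints and measurable disturbances. We determine when one machine is at least as good as another on every such plant, with no bound on the state dimension. For set inclusion, their sufficient conditions are also necessary. For returning a nonempty set, the exact criterion is weaker and can be tested in polynomial time. In this second order, every strongly connected machine has a unique smallest equivalent, also computable in polynomial time. Restricting the plants to any fixed number of inputs makes this comparison coNP-hard. We also determine when a synchronizing machine or a tree machine can replace a given strongly connected machine, with sharp bounds on size and depth.

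## I. Introduction

A Robust Controlled Invariant Set (RCIS) certifies that a constrained system can be kept safe forever. The classical iteration for the Maximal RCIS [2] need not terminate, and this has motivated implicit representations in closed form. The representations in [3] use eventually periodic inputs. In [1], a Mealy machine reads the disturbances, and each of its output symbols stands for an input vector to be determined. Every machine yields an RCIS, possibly empty, and the choice of machine is left to the designer.

This choice matters. In several experiments of [1], a tree machine returns a nonempty set while a loop machine returns nothing. Nonemptiness is often the decisive issue, because under an interior condition the backward reachable sets of an RCIS converge to the Maximal RCIS [4]. The comparison tool in [1] is a preorder on machine states, which is sufficient for set inclusion. We ask: *exactly when can one machine replace another, whatever the plant?*

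The closest earlier work concerns path-complete certificates for switched systems. There, [5] gives a sufficient linear programming test for comparing two graphs, [6] characterizes the general order by simulation, [7] characterizes it for templates closed under addition, and [8] treats barrier functions. Those results concern inequalities between functions attached to graph nodes. In our setting, different transitions may share an unknown input, and the plant sees only a bounded window of inputs and disturbances, never the machine state. We borrow from [5], [7] the idea of combining solutions positively. Our criterion has the form of Blackwell's comparison of experiments [9].

For the class of plants in [1], with unrestricted state dimension, our contributions are as follows:

1) We prove that the preorder of [1] is necessary for set inclusion on all plants. The convex hull step of [1] can be skipped on all plants exactly when a dominant state exists.

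2) We characterize when one machine returns a nonempty set whenever another does, and decide this in polynomial time. When the criterion fails, the machines are separated by a controllable plant with a safety margin.

3) For this order, we compute in polynomial time the unique smallest equivalent of a strongly connected machine.

4) We show that this order depends strictly on the number of inputs allowed, and is coNP-hard for each fixed number.

5) In the same order, a strongly connected $N$-state machine can be replaced by a synchronizing machine with at most $3^{N/3}$ states. If some tree can replace it, the tree of depth $N$ can. Both bounds are attained.

Section II sets up the problems. Sections III and IV treat inclusion and nonemptiness. Section V treats synchronizing machines and trees, Section VI gives examples, and Section VII concludes. The theorems are proved in the Appendix.

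**Notation:** $\mathbf{CH}$ denotes the convex hull. $\Delta(Q)$ is the set of probability row vectors on a finite set $Q$, and $e_q$ is a unit row vector. A matrix is stochastic if its rows are probability vectors. $\mathcal A^+$ is the set of nonempty words over $\mathcal A$, and $|w|$ is the length of $w$.

## II. Preliminaries

An alphabet $\mathcal A$ with $K\ge2$ letters indexes the disturbances. A *plant* is a system

$$x(t+1)=Ax(t)+Bu(t)+d_{a(t)},\qquad a(t)\in\mathcal A, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, together with a safe set $S\subset\mathbb R^{n+m}$. The letter $a(t)$ is measured before $u(t)$ is chosen. Following [1], all plants satisfy two assumptions.

**Assumption 1:** $A$ is nilpotent.

**Assumption 2:** $S$ is a bounded polytope, and the $d_a$ are the $K$ vertices of a polytope.

**Definition 1** (Machine). A *machine* $M$ has a finite state set $Q$, a finite output set $\Theta$, transitions $q\mapsto q\cdot a$, and outputs $o(q,a)\in\Theta$. Every element of $\Theta$ occurs as an output. For a word $w$, we write $q\cdot w$ for the state reached and $o(q,w)$ for the last output produced.

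Let $T_w$ and $O_w$ be the matrices whose $q$-th rows are $e_{q\cdot w}$ and $e_{o(q,w)}$. Then $O_{vw}=T_vO_w$. Primed symbols refer to a second machine $M'$ over the same alphabet.

A machine is *strongly connected* if every state can reach every other. A *terminal component* is a strongly connected submachine that no transition leaves. A machine is *synchronizing* if some word, called a reset word, sends all states to the same state.

A *parameter* is a map $\theta:\Theta\to\mathbb R^m$, which we also regard as a $|\Theta|\times m$ matrix.

**Definition 2** (Safe triple). A triple $(x,q,\theta)$ is *safe* if, for every disturbance sequence, the trajectory of (1) with $x(0)=x$ and $u(t)=\theta(o(q,a(0)\cdots a(t)))$ satisfies $(x(t),u(t))\in S$ for all $t$. Put

$$X(q)=\{x\mid (x,q,\theta)\text{ is safe for some }\theta\},\qquad C(M)=\mathbf{CH}\Big(\bigcup_{q\in Q}X(q)\Big).$$

The convex set $X(q)$ is $\mathrm{Proj}_{1:n}(C_{sub}(q))$ in the notation of [1], and $C(M)$ is the RCIS constructed there. We call $M$ *feasible* on a plant if $C(M)\neq\emptyset$. It is *strictly feasible* if some triple keeps all state-input pairs in the interior of $S$.

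Every successor of a safe triple is safe, with the same parameter. Hence a machine is feasible if and only if one of its terminal components is.

**Definition 3** (Preorder of [1]). For $p\in Q$ and $q\in Q'$, write $p\succeq q$ if there is a map $\varphi:\Theta\to\Theta'$ with $o'(q,w)=\varphi(o(p,w))$ for all $w\in\mathcal A^+$. A state $p$ is *dominant* if $p\succeq q$ for all states $q$ of its own machine.

Every pair $(o(p,w),o'(q,w))$ that occurs does so for some $|w|\le|Q||Q'|$. It therefore suffices to test such words, and for $M=M'$ we recover the definition in [1].

### A. Problem Setup

**Definition 4** (Covering). $M$ *covers* $M'$, written $M\sqsupseteq M'$, if $M$ is feasible on every plant on which $M'$ is feasible. We write $M\sqsupseteq_m M'$ if this holds for all plants with $m$ inputs. Two machines are *equivalent* if each covers the other.

For instance, if $M\sqsupseteq M'$, then on any plant $M$ tolerates every disturbance magnitude that $M'$ tolerates.

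**Problem 1:** Determine when $C(M)\supseteq C(M')$ on every plant.

**Problem 2:** Determine when $M$ covers $M'$, and find the smallest machine equivalent to a given strongly connected one.

## III. Comparison by Set Inclusion

The "if" parts of the next theorem follow from Theorem 3 and Corollary 1 of [1]. We prove the converses.

**Theorem 1.** *Let $M,M'$ be machines, $p\in Q$ and $q\in Q'$.*

*(a) $X(p)\supseteq X(q)$ on every plant if and only if $p\succeq q$.*

*(b) $C(M)\supseteq C(M')$ on every plant if and only if every state of $M'$ lies below some state of $M$ in the preorder $\succeq$.*

*(c) $\bigcup_{p\in Q}X(p)$ is convex on every plant if and only if $M$ has a dominant state.*

*Each statement remains true if only single-input plants are considered.*

Thus a machine must reproduce every output pattern of $M'$ in order to retain every point of $C(M')$. Much less is needed to retain nonemptiness.

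## IV. Comparison by Feasibility

### A. An exact criterion

Covering a machine is the same as covering each of its terminal components, so we take $M'$ strongly connected. If $M'$ is feasible, it can then be run safely from each of its states. By convexity, any weighted average of these runs is safe, so it suffices for $M$ to imitate one average. The next theorem shows that this is also necessary.

**Theorem 2.** *Let $M'$ be strongly connected, let $M$ be any machine, and let $m\ge1$. The following are equivalent.*

*(i) $M\sqsupseteq_m M'$.*

*(ii) $M$ is feasible on every controllable $m$-input plant with decoupled constraints $S=S_x\times S_u$ on which $M'$ is strictly feasible.*

*(iii) For every $\theta':\Theta'\to\mathbb R^m$ there are $p\in Q$, $\mu\in\Delta(Q')$ and $\theta:\Theta\to\mathbb R^m$ such that*

$$e_pO_w\theta=\mu O'_w\theta'\qquad\text{for all }w\in\mathcal A^+. \tag{2}$$

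*If (iii) fails, then (ii) fails on a plant of dimension*

$$n\le(m+K)(|Q|^2+|Q'|^2)(|Q||\Theta|+|Q'||\Theta'|).$$

By (ii), the order is unaffected by excluding uncontrollable or marginally safe plants. When the number of inputs is unrestricted, the quantifier over $\theta'$ disappears.

**Theorem 3.** *Let $M'$ be strongly connected. Then $M\sqsupseteq M'$ if and only if there are $p\in Q$, $\mu\in\Delta(Q')$ and a stochastic $|\Theta|\times|\Theta'|$ matrix $E$ such that*

$$e_pO_wE=\mu O'_w\qquad\text{for all }w\in\mathcal A^+. \tag{3}$$

*For each $p$, this is a linear program in $(\mu,E)$ that can be constructed in polynomial time. Consequently, covering between arbitrary machines is decidable in polynomial time.*

We call $(p,\mu,E)$ a *certificate*. It says that a random relabeling of the output of $M$ has the same distribution as the output of $M'$ started at a random state. It converts any safe parameter $\theta'$ of $M'$ into the safe parameter $E\theta'$ of $M$.

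### B. The smallest equivalent machine

For strongly connected $M,M'$, let $\mathcal E(M,M')$ be the set of matrices $E$ that occur in certificates. Comparing a machine with itself reveals which of its parameters can be tied together.

**Algorithm 1** (Core of a strongly connected machine $M$)

1. For each $b,c\in\Theta$, maximize $E(b,c)$ over $\mathcal E(M,M)$ by linear programming. Write $b\sim c$ if the maximum is positive.
2. Replace each output by its class under $\sim$.
3. Merge the states that now have the same output function $w\mapsto o(q,w)$.
4. Return the resulting machine $M^*$.

**Theorem 4.** *Let $M$ be strongly connected. The relation $\sim$ is an equivalence relation, Algorithm 1 runs in polynomial time, and $M^*$ is equivalent to $M$. Every machine equivalent to $M$ has a terminal component from which $M^*$ is obtained, up to isomorphism, by merging outputs and states.*

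Hence $M^*$ minimizes the number of states and the number of parameters simultaneously, and it is the only equivalent machine that does so. The core preserves nonemptiness on every plant, although the set it returns may be smaller.

### C. A fixed number of inputs

The examples in [1] have a single input. Restricting attention to such plants makes the comparison harder.

**Theorem 5.** *The following hold already for strongly connected machines with $K=2$ that have the same transitions and differ only in their outputs.*

*(a) For each fixed $m\ge1$, deciding $M\sqsupseteq_m M'$ is coNP-hard.*

*(b) For each $m\ge1$, there are machines with $M\sqsupseteq_m M'$ but $M\not\sqsupseteq_{m+1}M'$.*

*(c) Given a matrix $H$ with entries $\pm1$, one can construct in polynomial time machines for which the least $m$ with $M\not\sqsupseteq_m M'$ is the sign rank of $H$.*

Here the sign rank is the least rank of a real matrix whose entries have the signs in $H$; see [10].

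## V. Synchronizing Machines and Trees

A synchronizing controller recovers from a corrupted memory as soon as a reset word occurs. We show that this property can always be obtained without losing feasibility, and we determine its cost.

Let $M'$ be strongly connected. A *minimal image* is a set $Q'\cdot w$ of the least possible size $r$. Define the machine $\mathrm{Syn}(M')$ whose states are the minimal images $R$, whose transitions are $R\mapsto R\cdot a$, and whose output symbols are the histograms

$$o(R,a)=\frac1r\sum_{q\in R}e_{o'(q,a)}.$$

Minimal images and their permutation groups are classical in automata theory [11]. A related subset construction is used for Lyapunov functions in [5].

**Theorem 6.** *Let $M'$ be strongly connected with $N$ states.*

*(a) $\mathrm{Syn}(M')$ is synchronizing, covers $M'$, and has at most $3^{N/3}$ states.*

*(b) If $M$ or $M'$ is synchronizing, the following are equivalent: $M\sqsupseteq_1M'$; $M\sqsupseteq M'$; and $p\succeq R$ for some states $p$ of $M$ and $R$ of $\mathrm{Syn}(M')$.*

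*(c) For $K=3$ and every $N$ divisible by $3$, there are such an $M'$ and a controllable single-input plant on which $M'$ is strictly feasible, while every feasible synchronizing machine has at least $3^{N/3}$ states.*

The tree machine $\mathrm{Tree}_L$ of [1] stores and outputs the last $L$ letters, or all letters read so far if there are fewer. It is synchronizing. Since its size is exponential in $L$, a test that avoids constructing it is useful.

**Theorem 7.** *Let $M'$ be strongly connected with $N$ states. If some tree covers $M'$, then $\mathrm{Tree}_N$ does. Whether a covering tree exists, and the least depth of one, can be computed in polynomial time. For every $N\ge2$, some $M'$ has least depth exactly $N$.*

## VI. Case Study

### A. Loops and clocks

The simple loop of [1] cycles through its outputs regardless of the disturbance. Taking $\mu$ uniform in (3) shows that it is equivalent to a constant input, in agreement with the weak completeness result of [3].

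More generally, suppose that every letter permutes the states of a strongly connected machine. The uniform distribution is then preserved, so $\mathrm{Tree}_1$ covers the machine, however large it is. Similarly, averaging over phases shows that equipping a tree with a periodic clock never turns an empty set into a nonempty one.

### B. Two states that no tree can replace

Let $\mathcal A=\{0,1\}$, and consider the plant $x_1^+=u$, $x_2^+=a$ with

$$S=\mathbf{CH}\{(0,0,0),(1,0,0),(0,1,1),(1,1,0)\}$$

in the coordinates $(x_1,x_2,u)$. On the face $x_2=0$, safety forces $u=0$. On the face $x_2=1$, it forces $u=1-x_1$.

Take the machine with states $\{0,1\}$, transitions $q\cdot0=0$ and $q\cdot1=1-q$, and output $q$. It is safe from $x=(0,0)$ and $q=0$ with $\theta(q)=q$.

Under the disturbance $0111\cdots$, any safe input must alternate forever, whereas the input of a tree becomes constant. No loop is feasible either, since after $a(0)=0$ the input $u(2)$ must depend on $a(1)$. This plant has no margin. For each given depth, however, Theorem 2 supplies a controllable plant on which the two-state machine is strictly feasible and that tree is infeasible.

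### C. Sample and hold

Let $Q'=\mathbb Z_r\times\mathcal A$ and $o'(q,a)=q$, with transitions

$$(0,c)\cdot a=(1,a),\qquad (t,c)\cdot a=(t+1,c)\quad(t\ne0). \tag{4}$$

This strongly connected machine samples the disturbance once every $r$ steps and has $Kr$ states. Every image contains a state of each phase. After at least $r$ letters it contains exactly one of each, and these states hold the last $r$ letters. Thus $\mathrm{Syn}(M')$ has $K^r$ states, with pairwise distinct outputs. A synchronizing replacement cannot keep track of the phase, so it must store the samples for all phases. This machine attains the bound in Theorem 6(c).

## VII. Conclusion

We characterized when one Mealy machine can replace another in the construction of implicit RCISs. Set inclusion is governed by the preorder of [1]. Nonemptiness is governed by stochastic relabelings, which give a polynomial-time test and a unique smallest equivalent for each strongly connected machine. Our separating plants grow with the machines, and the corresponding orders in a fixed state dimension remain open.

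## Appendix

The separating plants are built from the *register system* of length $h$. Its state is $(y_1,\dots,y_h,\eta_1,\dots,\eta_h)$, with $y_i\in\mathbb R^m$ and $\eta_i\in\mathbb R^K$, and its dynamics are

$$y_i^+=y_{i+1},\quad \eta_i^+=\eta_{i+1}\quad(i<h),\qquad y_h^+=u,\quad\eta_h^+=e_a.$$

Its matrix $A$ is nilpotent, and its disturbances are the vertices of a simplex. After a word $v$ of length $h$, the register $\eta$ encodes $v$ and $y$ lists the inputs applied along $v$, whatever the initial state. Since unit vectors are extreme points of the simplex, we have:

(R) If a convex combination of states that encode words of length $h$ encodes $v$, then every term of positive weight encodes $v$.

**Proof of Theorem 1.** If $p\succeq q$ through $\varphi$, then $\theta'\circ\varphi$ produces from $p$ the inputs that $\theta'$ produces from $q$. This gives all three "if" parts.

For the converses, take $m=1$, $h=|Q||Q'|$, and a bijection $\theta':\Theta'\to\{0,\dots,|\Theta'|-1\}$. Add to the register system the variables $\tau_0,\dots,\tau_h\in\mathbb R^{Q'}$, with $\tau_0^+=0$ and $\tau_i^+=\tau_{i-1}$. Let $x_q$ be the state with $\tau_0=e_q$ and all other entries zero. The triples $(x_q,q,\theta')$, $q\in Q'$, generate finitely many state-input pairs. Let $S$ be their convex hull, so that $x_q\in X(q)$.

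We claim that if $\mu\in\Delta(Q')$ and $(\sum_q\mu(q)x_q,p,\theta)$ is safe, then

$$\theta(o(p,w))=\sum_q\mu(q)\,\theta'(o'(q,w))\qquad\text{for }1\le|w|\le h. \tag{5}$$

Apply a word $v$ of length $h$. The state reached has $\tau_h=\mu$ and is a convex combination of generated states. The entries of $\tau_h$ sum to one for states generated at time $h$, and to zero for the others. So only states generated at time $h$ have positive weight and, by (R), only those generated by $v$. There is one of these for each $q$, and $\tau_h=\mu$ forces its weight to be $\mu(q)$. Reading the register $y$ gives (5) for all prefixes of $v$, which proves the claim.

(a) If $X(p)\supseteq X(q)$, then $x_q\in X(p)$. By (5) with $\mu=e_q$, the output $o(p,w)$ determines $o'(q,w)$ for $|w|\le h$. Hence $p\succeq q$.

(b) The point $x_q$ is the unique maximizer of $\tau_0(q)$ on the projection of $S$ to the state space, and this projection contains every $X(p)$. Thus $x_q\in C(M)$ implies $x_q\in X(p)$ for some $p$. As in (a), $p\succeq q$.

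(c) Take $M'=M$, list the states as $q_1,q_2,\dots$, and choose $\mu(q_j)$ proportional to $(|\Theta|+1)^j$. If the union is convex, then $\sum_q\mu(q)x_q\in X(p)$ for some $p$. By uniqueness of expansions in base $|\Theta|+1$, the right side of (5) determines every $o(q_j,w)$. Hence $p$ is dominant. ∎

Part (a) of the next lemma is the standard spanning argument for weighted automata [12]. Part (b) is a linear analogue of a locking sequence [13].

**Lemma 1.** *Let $N_1=|Q|^2+|Q'|^2$ and $N_2=|Q||\Theta|+|Q'||\Theta'|$.*

*(a) One can compute in polynomial time a set $W$ of at most $N_1$ words, each shorter than $N_1$, such that the pairs $(T_v,T'_v)$ with $v\in W$ span the pairs of all words.*

*(b) There is a nonempty word $z$ with $|z|\le N_1N_2$ such that each $(O_{zw},O'_{zw})$, $w\in\mathcal A^+$, lies in the span of the pairs $(O_v,O'_v)$ with $v$ a nonempty prefix of $z$.*

*Proof.* (a) Start with the empty word. Add a word $va$, with $v\in W$ and $a\in\mathcal A$, whenever its pair is independent of those already present. The final span is closed under right multiplication by each $(T_a,T'_a)$, so it contains all pairs. The set $W$ is closed under prefixes and has at most $N_1$ elements, which bounds the lengths.

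(b) Start with $z$ empty. If the spanning property fails for $z$, it fails for some $w=va$ with $v\in W$, because $O_{zva}=T_zT_vO_a$ and likewise for $M'$. Replace $z$ by $zw$. The span of the prefix pairs grows strictly, so there are at most $N_2$ such steps. There is at least one, since $O_a\neq0$. ∎

We repeatedly use the following observation. If $(p,\mu)$ satisfies (2) or (3), then so does $(p\cdot v,\mu T'_v)$, with the same $\theta$ or $E$. We call this *advancing by $v$*.

**Proof of Theorem 2.** (iii)⇒(i). Suppose that $M'$ has a safe triple with parameter $\theta'$. By strong connectivity, each $q\in Q'$ belongs to a safe triple $(x_q,q,\theta')$. Choose $p,\mu,\theta$ as in (2). Under any disturbance sequence, the state-input trajectory of $(\sum_q\mu(q)x_q,p,\theta)$ is the $\mu$-average of the trajectories of these triples. It stays in $S$ by convexity.

(i)⇒(ii) is immediate.

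(ii)⇒(iii). Suppose that (2) has no solution for some $\theta'$. We construct a plant that violates (ii).

*Step 1: separation.* Take $z$ from Lemma 1 and the register system of length $h=|z|$, whose dimension is $n=(m+K)h$. For $q\in Q'$ and $|v|=h$, let $\xi(q,v)$ be the register content after $M'$ reads $v$ from $q$ with parameter $\theta'$. Put

$$S_x=\mathbf{CH}\{\xi(q,v)\mid q\in Q',\ |v|=h\},\qquad S_u=\mathbf{CH}(\theta'(\Theta')).$$

From time $h$ on, every run of $M'$ with parameter $\theta'$ stays in $S_x\times S_u$.

Suppose that $M$ has a safe triple $(x,p_0,\theta)$, and apply $z$. The state reached lies in $S_x$, so by (R) it equals $\sum_q\nu(q)\xi(q,z)$ for some $\nu\in\Delta(Q')$. Reading $y$ gives

$$e_{p_0}O_v\theta=\nu O'_v\theta'$$

for each nonempty prefix $v$ of $z$. This equation is linear in $(O_v,O'_v)$. By Lemma 1(b), it holds for all $v=zw$ with $w\in\mathcal A^+$. Then $p=p_0\cdot z$, $\mu=\nu T'_z$ and $\theta$ solve (2), a contradiction. So $M$ is infeasible.

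*Step 2: controllability and margin.* The system consists of $m$ scalar input chains and $K$ scalar disturbance chains. Connect the last input chain and the $K$ disturbance chains in series, by adding $\delta$ times the oldest cell of each chain to the update of the newest cell of the next. The resulting matrix $A_\delta$ is nilpotent. For $\delta\neq0$ it consists of $m$ chains, each driven at its head by its own input, so $(A_\delta,B)$ is controllable. Enlarge the safe set to

$$S_\varepsilon=(S_x+[-\varepsilon,\varepsilon]^n)\times(S_u+[-\varepsilon,\varepsilon]^m).$$

For $t\ge n$, a run of $M'$ with parameter $\theta'$ has state

$$x(t)=\sum_{i=0}^{n-1}A_\delta^i\big(Bu(t-1-i)+d_{a(t-1-i)}\big).$$

The inputs take finitely many values and do not depend on $\delta$. As $\delta\to0$, these states therefore converge uniformly to points of $S_x$. For each $\varepsilon>0$ we can thus choose $\delta\in(0,\varepsilon)$ such that $M'$ is strictly feasible, by starting from a triple reached at time $n$.

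Suppose that $M$ were feasible on these plants along a sequence $\varepsilon\to0$. Pass to a subsequence with a common initial machine state $p_0$. The initial plant states are bounded, and so are the parameter values on outputs reachable from $p_0$. Along a further subsequence they converge. Each state-input pair at a fixed time then converges to a point of $S_x\times S_u$, so the limit is a safe triple for the plant of Step 1. This is a contradiction. Hence a small $\varepsilon$ violates (ii), and Lemma 1 gives the bound on $n$. ∎

**Proof of Theorem 3.** Given a certificate, $\theta=E\theta'$ solves (2) for every $m$ and $\theta'$. Conversely, apply Theorem 2 with $m=|\Theta'|$ and $\theta'$ the identity matrix. By (2), the rows of $\theta$ for outputs reachable from $p$ are probability vectors. Replacing the other rows by arbitrary probability vectors gives $E$.

For $w=va$, equation (3) reads $e_pT_vO_aE=\mu T'_vO'_a$. It is linear in $(T_v,T'_v)$, so by Lemma 1(a) it suffices to impose it for $v\in W$ and $a\in\mathcal A$. This gives polynomially many linear equations in $(\mu,E)$, with coefficients in $\{0,\pm1\}$. For general $M'$, test each terminal component. ∎

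The next proof takes the limit of a stochastic self-map of maximal support. Similar arguments are used for cores of valued constraint problems [14].

**Proof of Theorem 4.** We first record three facts about strongly connected machines.

1. By advancing, the state $p$ of a certificate can be prescribed without changing $E$. Hence $\mathcal E(M,M')$ is the projection of the feasible set of one linear program from Theorem 3. It is compact and convex, and we can optimize over it in polynomial time.

2. If $E\in\mathcal E(M,M')$ and $F\in\mathcal E(M',M'')$, then $EF\in\mathcal E(M,M'')$. Indeed, certificates $(p,\mu,E)$ and $(q,\nu_q,F)$, $q\in Q'$, give the certificate $(p,\sum_q\mu(q)\nu_q,EF)$.

3. Let $\pi$ be the long-run output frequency of $M$ under independent uniform letters. The state chain is irreducible, so $\pi$ is positive and independent of the initial state. Averaging (3) over words of length $t$ and taking the Cesàro limit in $t$ gives $\pi E=\pi$ for every $E\in\mathcal E(M,M)$.

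By convexity, some $\bar E\in\mathcal E(M,M)$ has support exactly $\sim$. The relation is reflexive because $I\in\mathcal E(M,M)$, and transitive because $\bar E^2\in\mathcal E(M,M)$. A finite Markov chain with a positive stationary vector has no transient states, so the relation is also symmetric.

Thus $\bar E$ is block diagonal with positive blocks. Its powers converge to a matrix $\Pi\in\mathcal E(M,M)$ whose rows are identical within each block and positive on that block. Write $\Pi=JF$, where $J$ sends each output $b$ to its class $[b]$, and $F$ lists the common rows.

Merging states with equal output functions leaves the set of output functions unchanged. Therefore $J\in\mathcal E(M,M^*)$, and the identity $JF=\Pi$ shows that $F\in\mathcal E(M^*,M)$. So $M^*$ is equivalent to $M$. Step 3 of Algorithm 1 is ordinary Mealy machine minimization, so the algorithm runs in polynomial time.

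Now let $G\in\mathcal E(M^*,M^*)$. Then $JGF\in\mathcal E(M,M)$, and its $(b,c)$ entry is $G([b],[c])F([c],c)$. This entry vanishes unless $b\sim c$, while $F([c],c)>0$. Hence

$$\mathcal E(M^*,M^*)=\{I\}. \tag{6}$$

Finally, let $M_1$ be equivalent to $M$. Advance a certificate for $M_1\sqsupseteq M$ into a terminal component $M_0$ of $M_1$. Then $M_0\sqsupseteq M\sqsupseteq M_1\sqsupseteq M_0$, so $M_0^*$ and $M^*$ are equivalent. Take $E\in\mathcal E(M_0^*,M^*)$ and $E'\in\mathcal E(M^*,M_0^*)$. By (6), applied to both cores, $EE'=I$ and $E'E=I$. A stochastic matrix with a stochastic inverse is a permutation matrix.

The left side of (3) is therefore always a unit vector. So any $q$ in the support of $\mu$ has the same output function as $p$, up to this permutation. Both cores are strongly connected, and within each core distinct states have distinct output functions. Hence $p\cdot v\mapsto q\cdot v$ is an isomorphism from $M_0^*$ to $M^*$. ∎

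**Proof of Theorem 5.** Consider a finite set $V$ and finitely many nonempty lists $F_i\subseteq V\times V$. Call $\phi:V\to\mathbb R^m$ *separating* if

$$0\notin\mathbf{CH}\{\phi(b)-\phi(c)\mid(b,c)\in F_i\}\qquad\text{for every }i.$$

We construct in polynomial time machines such that $M\not\sqsupseteq_mM'$ exactly when a separating map into $\mathbb R^m$ exists.

By repeating lists, assume that they are indexed by $i\in\{0,1\}^\ell$, with $\ell\ge1$ as small as possible. Enumerate the triples $(i,b,c)$ with $(b,c)\in F_i$ as $(i_g,b_g,c_g)$, $g\in\mathbb Z_k$. Both machines have alphabet $\{0,1\}$ and state set $\mathbb Z_k\times\{0,1\}^\ell$. Each letter increments the first component, and the second component stores the last $\ell$ letters. This transition structure is strongly connected. The outputs are as follows.

- In $M$, all transitions have different outputs, except that the two transitions leaving each state $(0,i)$ share one.
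- In $M'$, the state $(g,i_g)$ outputs $b_g$ on letter $0$ and $c_g$ on letter $1$. All other transitions output one fixed element of $V$.

Consider (2) with $\theta'=\phi$. After advancing by a suitable word of length at least $\ell$, we may assume that $p=(0,j)$ and that $\mu$ is supported on $\mathbb Z_k\times\{j\}$. Regard $\mu$ as a distribution on $\mathbb Z_k$. If $p\cdot v=(t,i)$, the right side of (2) at $w=va$ is

$$\sum_g\mu(g)\,\phi\big(o'((g+t,i),a)\big),$$

which depends only on $(t,i,a)$. So $\theta$ exists exactly when this sum is independent of $a$ for $t=0$, that is, when

$$\sum_{g:\,i_g=i}\mu(g)\big(\phi(b_g)-\phi(c_g)\big)=0\qquad\text{for all }i.$$

If a probability vector $\mu$ satisfies these equations, then any list receiving positive mass has zero in its hull. Conversely, a list with zero in its hull supports such a $\mu$. Hence (2) is unsolvable exactly when $\phi$ is separating, and Theorem 2 proves the claim.

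*Raising the dimension.* Add new elements $s,s'$ to $V$, and replace each $F_i$ by the two lists $F_i\cup\{(s,s')\}$ and $F_i\cup\{(s',s)\}$. For every $m\ge0$, the new lists have a separating map into $\mathbb R^{m+1}$ if and only if the old lists have one into $\mathbb R^m$.

For "if", let $\phi(s)-\phi(s')$ be the new coordinate vector. For "only if", note that $\zeta=\phi(s)-\phi(s')$ is nonzero, and project along $\zeta$. If a convex combination of the differences in $F_i$ were a multiple of $\zeta$, then mixing it with $\zeta$ or $-\zeta$ would put zero in one of the two new hulls. So the projected map is separating.

(a) The Betweenness problem asks, given triples $(a,b,c)$, for a linear order in which each $b$ lies strictly between $a$ and $c$. It is NP-complete [15]. Associate with each triple the list $\{(a,b),(b,c)\}$. A real-valued $\phi$ is separating exactly when each $\phi(b)$ lies strictly between $\phi(a)$ and $\phi(c)$, and such a map can be perturbed to be injective. This proves the case $m=1$. For general fixed $m$, raise the dimension $m-1$ times.

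(b) The single list $\{(b,c)\}$ with $b\ne c$ has a separating map into $\mathbb R^1$ but none into $\mathbb R^0$. Raise the dimension $m$ times.

(c) Let $V$ consist of the column indices of $H$ and an extra element $0$. Put $(j,0)$ in $F_i$ if $H_{ij}=1$, and $(0,j)$ otherwise. By strict separation, $\phi$ is separating exactly when there are vectors $\lambda_i\in\mathbb R^m$ with $H_{ij}\langle\lambda_i,\phi(j)-\phi(0)\rangle>0$ for all $i,j$. Such $\phi$ and $\lambda_i$ exist exactly when the sign rank is at most $m$. ∎

**Proof of Theorem 6.** By minimality, every word is injective on every minimal image and maps it to a minimal image.

(a) Let $Q'\cdot z$ be a minimal image. Then $R\cdot z=Q'\cdot z$ for every minimal image $R$, so $z$ is a reset word of $\mathrm{Syn}(M')$. For a certificate, take any state $R$, let $\mu$ be uniform on $R$, and let $E$ send each histogram to itself.

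Each minimal image meets each of the $r$ fibers of $q\mapsto q\cdot z$ exactly once. If the fibers have sizes $n_1,\dots,n_r$, the number of minimal images is at most $\prod_i n_i\le\prod_i3^{n_i/3}=3^{N/3}$.

(b) If $p\succeq R$ through $\varphi$, the histograms $\varphi(b)$ form the rows of a matrix $E$ that satisfies (3) with $\mu$ uniform on $R$. So $M\sqsupseteq M'$, which implies $M\sqsupseteq_1M'$.

For the remaining implication, list $\Theta'$ as $b_0,b_1,\dots$ and set

$$\theta'(b_j)=(r+1)^j. \tag{7}$$

By Theorem 2, it suffices to show that a solution of (2) for this $\theta'$ yields states with $p\succeq R$. Choose $z$ such that $R=Q'\cdot z$ is minimal and, if $M$ is synchronizing, $z$ also resets $M$. This is possible because both properties persist under concatenation. Advance by $z$, so that $\mu$ is supported on $R$.

We claim that $\mu$ can be taken uniform on $R$. If $M'$ is synchronizing, then $r=1$ and there is nothing to prove. Otherwise $z$ resets $M$ to $p$, so every word $vz$ fixes $p$ and permutes $R$. These permutations are closed under composition and hence form a group.

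The group is transitive. Indeed, given $q_1,q_2\in R$, write $q_2=q_3\cdot z$ and choose $v$ with $q_1\cdot v=q_3$. Advancing by words $vz$ shows that every translate of $\mu$ under the group solves (2) with the same $p$ and $\theta$. So does the average of these translates, which is uniform on $R$.

Consequently,

$$r\,\theta(o(p,w))=\sum_{q\in R}\theta'(o'(q,w))\qquad\text{for all }w\in\mathcal A^+.$$

By (7), the digits of this number in base $r+1$ give the histogram $o(R,w)$. Hence $p\succeq R$.

(c) Take the machine (4) with $K=3$ and $r=N/3$. If $p\succeq R$, then $p\cdot v$ determines the outputs at $R\cdot v$, and therefore $R\cdot v$ itself. All $3^r$ minimal images occur as $R\cdot v$, so $|Q|\ge3^r$.

By the proof of (b), no synchronizing machine with fewer than $3^r$ states solves (2) for the parameter (7). There are finitely many such machines up to isomorphism. Their disjoint union does not solve (2) either, since a solution involves only one initial state. Theorem 2, applied to this union, gives one controllable single-input plant on which all of them are infeasible and $M'$ is strictly feasible. ∎

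**Proof of Theorem 7.** By Theorem 3, $\mathrm{Tree}_L\sqsupseteq M'$ exactly when there is $\mu\in\Delta(Q')$ such that, for $|w|\ge L$, the vector $\mu O'_w$ depends only on the last $L$ letters of $w$. For sufficiency, take $p$ to be the root, from which each shorter word has its own output.

This condition says that $\mu O'_{aw}=\mu O'_w$ for all $a\in\mathcal A$ and $|w|\ge L$. Let $U_L\subseteq\mathbb R^{N}$ be spanned by the columns of the matrices $O'_w$ with $|w|\ge L$. The condition becomes

$$\mu(T'_a-I)U_L=\{0\}\qquad\text{for all }a\in\mathcal A. \tag{8}$$

We have $U_{L+1}=\sum_aT'_aU_L\subseteq U_L$, so the sequence is constant once two consecutive terms agree. Each $U_L$ contains the all-ones vector, and $\dim U_1\le N$. Hence $U_L=U_N$ for all $L\ge N$, and (8) for any $L$ implies (8) for $L=N$.

A basis of $U_1$ consisting of $0$–$1$ vectors is computed as in Lemma 1(a), and the recursion gives such bases for $U_2,\dots,U_N$. The least depth is then found by solving the $N$ linear programs (8).

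For sharpness, take the states $0,\dots,N-1$ and let every transition have its own output. One letter $a$ increments the state, saturating at $N-1$, and all other letters reset it to $0$. The output is determined by the last $N$ letters, so depth $N$ suffices. For a letter $b\ne a$, the words $ba^{N-1}$ and $a^N$ share their last $N-1$ letters. From every initial state, their final transitions leave the states $N-2$ and $N-1$, respectively. So no $\mu$ works for depth $N-1$, or for any smaller depth. ∎
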